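\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\delays}{\mathcal{T}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\geqlex}{\mathrel{\geq_\lex}}
\DeclareMathOperator{\relint}{relint}

\begin{document}
\title{Testing a Policy of a Dynamical System with Priorities by a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Testing a Policy by a Single Linear Program}
\institute{}
\maketitle

\begin{abstract}
Timed Petri nets with priority rules, such as models of emergency departments,
obey nonmonotone piecewise linear dynamics. Their congestion phases are indexed
by policies, which name a bottleneck for every transition. Allamigeon, Capetillo
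and Gaubert proved that one can decide in polynomial time whether a policy
supports a stationary regime with nonzero throughput, and they identified the
closure of the corresponding cell of resources. Their proof finds the closure of
a lexicographic polyhedron through a sequence of linear programs. We give a proof
that rests on one elementary lemma: translating the offsets of a regime along
throughput vectors turns the lexicographic inequalities into ordinary ones. For
rational data, the test is then a single linear program, read directly from the
dynamics. The same lemma shows that every cell is closed, so that it is obtained
exactly. The resources may be restricted to any given polyhedron. As a
complement, we show that one linear program, with large coefficients of
polynomial bit size, decides the emptiness and gives the closure of an arbitrary
rational lexicographic polyhedron.

\keywords{Piecewise linear dynamics \and Petri nets with priorities \and
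Congestion phases \and Lexicographic inequalities \and Linear programming.}
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsubsection{Context: Congestion Phases of Piecewise Linear Systems.}

In the max-plus approach to discrete event systems~\cite{BCOQ}, a timed Petri net
is described by counters: $z_i(t)$ is the number of firings of transition $i$ by
time $t$. In the fluid setting, nets with proportion and priority
routing~\cite{ABG15,ABG21} lead to equations
\begin{equation}\label{eq:D}
z_i(t)=\min_{a\in\actions_i}\Big(r_i^a+\sum_{\tau\in\delays}\sum_{j\in[n]}
(P^a_\tau)_{ij}\,z_j(t-\tau)\Big),\qquad i\in[n], \tag{$D$}
\end{equation}
where $[n]=\{1,\dots,n\}$, the sets $\actions_i$ are finite and nonempty, and
$\delays$ is a finite set of nonnegative delays. The vector $r=(r_i^a)$ lists the
resources, such as staff and rooms. Because of the priorities, the coefficients
$(P^a_\tau)_{ij}$ may have either sign.

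A \emph{stationary regime} is an affine function $z(t)=u+\rho t$ that
solves~\eqref{eq:D} for all large $t$. We call $\rho$ its \emph{throughput} and
$u$ its \emph{offset}. A \emph{policy} $\sigma$ picks one term
$\sigma(i)\in\actions_i$ in each minimum. Its \emph{cell} $C_\sigma$ consists of
the vectors $r$ for which these terms eventually attain the minima along some
stationary regime with $\rho\geq0$. The policy is \emph{strictly feasible} if this
happens, for some $r$, with $\rho\neq0$. The cells of such policies make up the
congestion phase diagram.

The main theorem of Allamigeon, Capetillo and Gaubert~\cite[Theorem~2]{ACG25}
states that strict feasibility is decidable in polynomial time, and that a
strictly feasible policy satisfies
\begin{equation}\label{eq:sandwich}
\relint\pi(\Pcal_\sigma^{f^\star})\subset C_\sigma\subset\pi(\Pcal_\sigma^{f^\star}).
\end{equation}
Here $\relint$ is the relative interior, $\pi$ is the projection onto the
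resources, and $\Pcal_\sigma^{f^\star}$ is the ``max-front polyhedron'' of a
system of lexicographic inequalities (Section~\ref{sec:principle}). Equivalently,
$\pi(\Pcal_\sigma^{f^\star})$ is the closure of $C_\sigma$.

\subsubsection{Contributions.}

We give a short proof of this theorem, with a stronger conclusion
(Theorem~\ref{th:main}). Reading the lexicographic inequalities
\emph{componentwise} defines an ordinary polyhedron $\Qcal_\sigma$. We show that
any point of $\Pcal_\sigma^{f^\star}$ can be moved into $\Qcal_\sigma$ by changing
its offset only (Lemma~\ref{lem:shift}). It follows at once that
\[
C_\sigma=\pi(\Qcal_\sigma)=\pi(\Pcal_\sigma^{f^\star}),
\]
and that strict feasibility is decided by one linear program over $\Qcal_\sigma$,
in polynomial time when the data are rational.

The proof in~\cite{ACG25} has four steps. It characterizes the max-front,
determines the relative interior of the max-front polyhedron, proves the
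correctness and termination of an iterative algorithm for the max-front, and
transports relative interiors through $\pi$. Lemma~\ref{lem:shift} replaces all
four. Its proof is an explicit formula, and involves neither iteration nor
topology. The only outside facts used for Theorem~\ref{th:main} are that linear
programming is polynomial and that projections of polyhedra are polyhedra.

The algorithm of~\cite[Theorem~1]{ACG25} also applies to lexicographic systems
that do not come from a dynamics. So that this generality is not lost, we show
that one linear program suffices for any such system with rational coefficients
(Theorem~\ref{th:general}). This complement plays no part in the proof of
Theorem~\ref{th:main}. We do not revisit the formula for the throughput
in~\cite[Theorem~3]{ACG25}, which is an independent statement of linear algebra.

Section~\ref{sec:example} shows the idea on a small net, and
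Section~\ref{sec:principle} gives the definitions. The two theorems are stated in
Sections~\ref{sec:main} and~\ref{sec:general}, and proved in the appendix.

\subsubsection{Related Works.}

Phase diagrams were first obtained by enumerating policies in~\cite{ABG15,ABG21},
for models of call centers. Sufficient conditions for the existence of stationary
regimes are given in~\cite{ACG24}. We take the notions of strict feasibility and
max-front from~\cite{ACG25}.

Replacing $u$ by $u+t\rho$ for large $t$ is a classical device. For multichain
Markov decision processes, it turns the nested optimality equations into the
``modified'' ones and underlies the linear programming formulation;
see~\cite{DF68} and~\cite[Chapter~9]{Puterman}. The same shift links invariant
half-lines of~\eqref{eq:D} to lexicographic systems in~\cite[Lemma~7]{ACG24}. Our
contribution is to notice that it removes the lexicographic order from the policy
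test, and that one may also shift along the throughputs of \emph{other} regimes,
with other resources. The second observation is what identifies the cell with
$\pi(\Pcal_\sigma^{f^\star})$.

Lexicographic systems appear in convex analysis~\cite{MV12}. They are also a case
of the Horn linear constraints of Jonsson and B\"ackstr\"om~\cite{JB96} and
Koubarakis~\cite{Kou96}, since $(s^1,\dots,s^d)\geqlex0$ is the conjunction over
$j$ of the clauses ``$s^1\neq0$ or \dots\ or $s^{j-1}\neq0$ or $s^j\geq0$''. Their
algorithms give another polynomial test of strict feasibility, which again solves
linear programs repeatedly. We do not use them. Theorem~\ref{th:general} combines
two other known ideas: large weights, as used for lexicographic
objectives~\cite{Sherali}, and the detection of all implicit equalities by one
linear program, due to Freund, Roundy and Todd~\cite{FRT85}.

\section{Petri Net Model of a Single Task}\label{sec:example}

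Suppose that patients arrive at rate $\lambda\geq0$ and are seen by
$N_{\mathrm S}\geq0$ doctors, each consultation lasting $\tau>0$. If $z_1$ counts
the arrivals and $z_2$ the consultations started, then
\[
z_1(t)=\lambda+z_1(t-1),\qquad
z_2(t)=\min\big(z_1(t),\;N_{\mathrm S}+z_2(t-\tau)\big).
\]
Take the policy in which the doctors are the bottleneck. A stationary regime
follows it when $\rho_1=\lambda$, $\rho_2=N_{\mathrm S}/\tau$, and the queue
$z_1(t)-z_2(t)$ is eventually nonnegative. The last condition reads
\[
(\rho_1-\rho_2,\;u_1-u_2)\geqlex0 .
\]
The set of solutions is not closed: $\rho=(1,1-\varepsilon)$ and $u=(0,1)$ satisfy
this condition for $0<\varepsilon\leq1$, but not for $\varepsilon=0$.

This defect comes only from the choice of the origin of time. If the queue is
eventually nonnegative, we can start the clock once it is so. This changes $u$
and nothing else. We may therefore require both $\rho_1\geq\rho_2$ and
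$u_1\geq u_2$, and the cell is the closed cone
$0\leq N_{\mathrm S}\leq\lambda\tau$.

\section{Principle of the Proof}\label{sec:principle}

\subsection{Lexicographic Polyhedra}

A vector satisfies $s\geqlex0$ if it is zero or its first nonzero entry is
positive. Given affine functions $s_i^j$ on $\R^N$, the set $\Pcal^\lex$ of
solutions of
\begin{equation}\label{eq:lex}
s_i(x)\coloneqq\big(s_i^1(x),\dots,s_i^{d_i}(x)\big)\geqlex0,\qquad i\in[m],
\end{equation}
is a \emph{lexicographic polyhedron}. An ordinary inequality has \emph{depth}
$d_i=1$, and an equality counts as two opposite inequalities.

Let $f_i^\star$ be the least $j$ such that $s_i^j$ is not identically zero on
$\Pcal^\lex$, or $d_i+1$ if there is none. The vector $f^\star$ is the
\emph{max-front}, and the \emph{max-front polyhedron} $\Pcal^{f^\star}$ is defined
by the following conditions, for all $i\in[m]$:
\begin{equation}\label{eq:front}
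s_i^j(x)=0\quad\text{for } j<f_i^\star,\qquad\quad
s_i^{f_i^\star}(x)\geq0\quad\text{if } f_i^\star\leq d_i .
\end{equation}
These are the definitions of~\cite{ACG25}, except that the values $s_i^j(x)$ are
carried there as extra coordinates, which changes the sets only by an affine
isomorphism. At a point of $\Pcal^\lex$, the entries of $s_i$ before position
$f_i^\star$ vanish, so the next entry, if any, is nonnegative. Hence
$\Pcal^\lex\subset\Pcal^{f^\star}$.

\subsection{Stationary Regimes and Slack Functions}

Let $K$ be the set of pairs $(i,a)$ with $i\in[n]$ and $a\in\actions_i$. The
resources range over a polyhedron $\Rcal\subset\R^K$, given by linear
inequalities. The statement of~\cite{ACG25} is the case $\Rcal=\R^K$. Other
choices express that markings are nonnegative, that some places start empty, or
that several transitions share a pool.

Put $P^a=\sum_\tau P^a_\tau$ and $\bar P^a=\sum_\tau\tau P^a_\tau$, and let
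$[\,\cdot\,]_i$ denote the $i$th row of a matrix. For $k=(i,a)\in K$ and
$x=(\rho,u,r)$, define the linear forms
\[
g_k(\rho)\coloneqq[P^a]_i\rho-\rho_i,\qquad
h_k(x)\coloneqq r_i^a+g_k(u)-[\bar P^a]_i\rho .
\]
Along $z(t)=u+\rho t$, the term of index $a$ in~\eqref{eq:D} exceeds $z_i(t)$ by
$g_k(\rho)\,t+h_k(x)$. Our proof exploits the fact that the same form $g_k$ acts
on the throughput and on the offset:
\begin{equation}\label{eq:key}
h_k(\rho,u+v,r)=h_k(\rho,u,r)+g_k(v)\qquad\text{for all } v\in\R^n .
\end{equation}

Fix a policy $\sigma$. Let $S=\{(i,\sigma(i)):i\in[n]\}$ be the set of selected
pairs, and let $L=K\setminus S$. The regimes that follow $\sigma$, with their
resources, form the lexicographic polyhedron $\Pcal^\lex_\sigma$ defined by
\begin{equation}\label{eq:HL}
\begin{gathered}
r\in\Rcal,\qquad \rho\geq0,\qquad g_k(\rho)=h_k(x)=0\quad(k\in S),\\
\big(g_k(\rho),h_k(x)\big)\geqlex0\quad(k\in L).
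\end{gathered}\tag{$\mathrm{HL}_\sigma$}
\end{equation}
We write $\Pcal_\sigma^{f^\star}$ for its max-front polyhedron, and set
$\pi(\rho,u,r)=r$. Thus $C_\sigma=\pi(\Pcal^\lex_\sigma)$, and $\sigma$ is strictly
feasible when some point of $\Pcal^\lex_\sigma$ has $\rho\neq0$.

\section{Checking Strict Feasibility with One Linear Program}\label{sec:main}

Let $\Qcal_\sigma$ be the polyhedron obtained by reading~\eqref{eq:HL}
componentwise:
\begin{equation}\label{eq:Q}
\begin{gathered}
r\in\Rcal,\qquad \rho\geq0,\qquad g_k(\rho)=h_k(x)=0\quad(k\in S),\\
g_k(\rho)\geq0,\quad h_k(x)\geq0\quad(k\in L).
\end{gathered}
\end{equation}
A nonnegative pair is lexicographically nonnegative, so
\begin{equation}\label{eq:chain}
\Qcal_\sigma\subset\Pcal_\sigma^\lex\subset\Pcal_\sigma^{f^\star}.
\end{equation}
Both inclusions are strict in the example of Section~\ref{sec:example}. However,
by~\eqref{eq:key}, adding to $u$ the throughput of any point of
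$\Pcal_\sigma^\lex$ preserves the equalities and decreases no $h_k$. Such moves
suffice to go back from the largest set to the smallest.

\begin{lemma}\label{lem:shift}
For every $(\rho,u,r)\in\Pcal_\sigma^{f^\star}$, there exists $u'\in\R^n$ such that
$(\rho,u',r)\in\Qcal_\sigma$.
\end{lemma}

Neither the cell nor strict feasibility depends on the offsets, which gives the
main result.

\begin{theorem}\label{th:main}
Let $\sigma$ be a policy of~\eqref{eq:D}, with resources in a polyhedron $\Rcal$.
\begin{enumerate}
\item The policy $\sigma$ is strictly feasible if and only if the linear program
\begin{equation}\label{eq:LP}
\text{Maximize}\quad\rho_1+\dots+\rho_n\quad\text{subject to}\quad
(\rho,u,r)\in\Qcal_\sigma
\end{equation}
has a positive value, possibly $+\infty$. For rational data, this can be decided in
polynomial time.
\item We have $C_\sigma=\pi(\Qcal_\sigma)=\pi(\Pcal_\sigma^{f^\star})$. In
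particular, $C_\sigma$ is a closed convex polyhedron and~\eqref{eq:sandwich}
holds.
\end{enumerate}
\end{theorem}

The value of an infeasible program is $-\infty$. The program~\eqref{eq:LP} has
$2n+|K|$ variables, and $n+2|K|$ constraints besides those of $\Rcal$.

\begin{remark}
All the stationary regimes can be recovered from $\Qcal_\sigma$ by changing the
origin of time:
\[
\Pcal_\sigma^\lex=\{(\rho,u-t\rho,r):(\rho,u,r)\in\Qcal_\sigma,\ t\geq0\}.
\]
Indeed, by~\eqref{eq:key}, a shift along $\rho$ does not change $h_k$ when
$g_k(\rho)=0$, so it preserves $\Pcal_\sigma^\lex$. When $g_k(\rho)>0$, a large
forward shift makes $h_k$ nonnegative.
\end{remark}

\begin{remark}
If $\Rcal=\R^K$, the choice $u=0$ and $r_i^a=[\bar P^a]_i\rho$ makes every $h_k$
vanish. The test then reduces to the constraints of~\eqref{eq:Q} on $\rho$ alone.
This shortcut need not be available when the resources are constrained, as they
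are in a Petri net.
\end{remark}

\section{Solving Arbitrary Lexicographic Systems}\label{sec:general}

A general system~\eqref{eq:lex} has no offset to absorb a large shift. We put a
large number in the coefficients instead.

Assume that the data are rational. After multiplying each $s_i^j$ by a positive
integer, its coefficients are integers, of absolute value at most some integer
$H\geq1$. Let $\nu=N+1$. Let $\hat s_i^j$ be the linear form in
$y=(y_0,\dots,y_N)\in\R^\nu$ such that $\hat s_i^j(1,x)=s_i^j(x)$, and set
\[
M\coloneqq(\nu H)^{\nu+1}+1,\qquad
p_i^j(y)\coloneqq\sum_{l=1}^{j}M^{j-l}\,\hat s_i^l(y)\qquad(i\in[m],\ j\in[d_i]).
\]
Let $\Fcal$ be the family consisting of the forms $p_i^j$ and the form $y_0$.
Consider the following linear program in $(y,w)$:
\begin{equation}\label{eq:LPgen}
\text{Maximize}\quad\sum_{p\in\Fcal}w_p\quad\text{subject to}\quad
0\leq w_p\leq1,\quad w_p\leq p(y)\quad(p\in\Fcal).
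\end{equation}
It is feasible and bounded, and its bit size is polynomial in that
of~\eqref{eq:lex}.

\begin{theorem}\label{th:general}
Suppose that~\eqref{eq:lex} has rational data, and let $(y^\star,w^\star)$ be an
optimal solution of~\eqref{eq:LPgen}. Then $\Pcal^\lex$ is nonempty if and only if
$y_0^\star>0$. In that case, the point
$x^\star=(y_1^\star,\dots,y_N^\star)/y_0^\star$ lies in $\Pcal^\lex$, and $f_i^\star$
is the position of the first nonzero entry of $s_i(x^\star)$, or $d_i+1$ if there
is none. Thus one linear program yields the max-front in polynomial time.
Moreover, $\Pcal^\lex$ contains $\relint\Pcal^{f^\star}$ and has closure
$\Pcal^{f^\star}$.
\end{theorem}

The algorithm of~\cite{ACG25} solves up to $m\sum_i d_i$ linear programs, but they
have no large coefficients, so it may well be preferable in floating-point
arithmetic. This reservation does not concern~\eqref{eq:LP}, in which $M$ does not
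appear.

\section{Concluding Remarks}

The lexicographic order in~\eqref{eq:HL} reflects the freedom to choose the origin
of time. Once this origin is taken late enough, each policy is described by an
ordinary polyhedron, whose projection is exactly its cell. We make no claim on the
cost of listing the facets of this projection. The number of policies is still
exponential in general, and we do not address the question, raised
in~\cite{ACG25}, of enumerating the strictly feasible ones in output-polynomial
time.

\begin{thebibliography}{99}

\bibitem{ABG15}
Allamigeon, X., B{\oe}uf, V., Gaubert, S.: Performance evaluation of an emergency
call center: tropical polynomial systems applied to timed Petri nets. In: FORMATS
2015. Springer (2015). arXiv:1508.06162

\bibitem{ABG21}
Allamigeon, X., Boyet, M., Gaubert, S.: Piecewise affine dynamical models of timed
Petri nets -- application to emergency call centers. arXiv:2004.09483 (2020)

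\bibitem{ACG24}
Allamigeon, X., Capetillo, P., Gaubert, S.: Stationary regimes of piecewise linear
dynamical systems with priorities. arXiv:2411.12437 (2024)

\bibitem{ACG25}
Allamigeon, X., Capetillo, P., Gaubert, S.: Computing the congestion phases of
dynamical systems with priorities and application to emergency departments.
arXiv:2505.02729 (2025)

\bibitem{BCOQ}
Baccelli, F., Cohen, G., Olsder, G.J., Quadrat, J.P.: Synchronization and
Linearity. Wiley (1992)

\bibitem{DF68}
Denardo, E.V., Fox, B.L.: Multichain Markov renewal programs. SIAM J. Appl. Math.
\textbf{16}(3), 468--487 (1968)

\bibitem{FRT85}
Freund, R.M., Roundy, R., Todd, M.J.: Identifying the set of always-active
constraints in a system of linear inequalities by a single linear program. Working
paper, MIT Sloan School of Management (1985)

\bibitem{JB96}
Jonsson, P., B\"ackstr\"om, C.: A linear-programming approach to temporal
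reasoning. In: AAAI 1996. AAAI Press (1996)

\bibitem{Kou96}
Koubarakis, M.: Tractable disjunctions of linear constraints. In: CP 1996.
Springer (1996)

\bibitem{MV12}
Mart\'inez-Legaz, J.E., Vicente-P\'erez, J.: Lexicographical representation of
convex sets. J. Convex Anal. \textbf{19}(2), 485--496 (2012)

\bibitem{Puterman}
Puterman, M.L.: Markov Decision Processes. Wiley (1994)

\bibitem{Schrijver}
Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)

\bibitem{Sherali}
Sherali, H.D.: Equivalent weights for lexicographic multi-objective programs:
characterizations and computations. European J. Oper. Res. \textbf{11}(4),
367--379 (1982)

\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:general}}

\begin{proof}[Lemma~\ref{lem:shift}]
Let $x=(\rho,u,r)\in\Pcal_\sigma^{f^\star}$. By~\eqref{eq:front}, the first
component of each inequality of~\eqref{eq:HL} is nonnegative at $x$. So $x$
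satisfies all of~\eqref{eq:Q}, except the inequalities $h_k\geq0$ for $k$ in
$V\coloneqq\{k\in L:h_k(x)<0\}$.

Let $k\in V$. If $g_k$ vanished on all of $\Pcal_\sigma^\lex$,
then~\eqref{eq:front} would force $h_k(x)\geq0$. Hence some point of
$\Pcal_\sigma^\lex$ has a throughput $\rho^k$ with $g_k(\rho^k)>0$. Define
\[
u'\coloneqq u+\sum_{k\in V}t_k\,\rho^k,\qquad\text{where}\quad
t_k\coloneqq-\frac{h_k(x)}{g_k(\rho^k)}>0 .
\]
By~\eqref{eq:key}, for every $\ell\in K$,
\[
h_\ell(\rho,u',r)=h_\ell(x)+\sum_{k\in V}t_k\,g_\ell(\rho^k).
\]
If $\ell\in S$, every term on the right is zero. If $\ell\in L$, every term of the
sum is nonnegative, and when $h_\ell(x)<0$ the term $k=\ell$ cancels $h_\ell(x)$.
So $h_\ell(\rho,u',r)\geq0$. The other constraints of~\eqref{eq:Q} do not involve
the offset. \qed
\end{proof}

\begin{proof}[Theorem~\ref{th:main}]
By~\eqref{eq:chain} and Lemma~\ref{lem:shift}, the sets $\Qcal_\sigma$,
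$\Pcal_\sigma^\lex$ and $\Pcal_\sigma^{f^\star}$ have the same projection onto the
coordinates $(\rho,r)$.

Projecting onto $\rho$, we see that $\sigma$ is strictly feasible exactly when
some point of $\Qcal_\sigma$ has $\rho\neq0$. Since $\rho\geq0$, this means
$\sum_i\rho_i>0$. Rational linear programs are solvable in polynomial
time~\cite[Theorem~13.4]{Schrijver}, which proves the first item.

Projecting onto $r$ gives the equalities of the second item. Finally, a projection
of a polyhedron is a polyhedron~\cite[Section~12.2]{Schrijver}. \qed
\end{proof}

\begin{proof}[Theorem~\ref{th:general}]
Let $Y$ be the cone $\{y:p(y)\geq0\text{ for all }p\in\Fcal\}$, which contains
$y^\star$. We make three observations.

\smallskip\noindent
(a) \emph{If $y\in Y$ and $y_0>0$, then $(y_1,\dots,y_N)/y_0\in\Pcal^\lex$.}
Indeed, if $\hat s_i^j(y)$ is the first nonzero entry of $\hat s_i(y)$, it equals
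$p_i^j(y)$, so it is positive.

\smallskip\noindent
(b) \emph{For each $x\in\Pcal^\lex$, there is $y\in Y$ such that $y_0>0$, and
$p_i^j(y)>0$ whenever $s_i^j(x)\neq0$.}
Consider the system made of $y_0\geq1$ and, for all $i,j$, of the condition that
$\hat s_i^j(y)$ be $\geq1$, $=0$ or $\leq-1$, according to the sign of $s_i^j(x)$.
A large multiple of $(1,x)$ solves it. A minimal face of a nonempty polyhedron is
the full solution set of some of its constraints, turned into
equalities~\cite[Theorem~8.4]{Schrijver}. Solve these equalities by Cramer's rule,
setting the free variables to zero, and multiply by the absolute value of the
denominator. This gives an integer solution $y$ of the system, with entries at
most $\nu!\,H^\nu\leq(\nu H)^\nu$ in absolute value. The numbers $\hat s_i^j(y)$
are therefore integers of absolute value at most $M-1$, with the same signs as the
$s_i^j(x)$. Since $(M-1)(1+M+\dots+M^{e-1})<M^e$ for all $e\geq0$, the number
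$p_i^j(y)$ has the sign of the first nonzero term of $s_i^1(x),\dots,s_i^j(x)$,
and is zero if there is none. As $s_i(x)\geqlex0$, this proves (b).

\smallskip\noindent
(c) \emph{If $p\in\Fcal$ is positive at some $y\in Y$, then $p(y^\star)>0$.}
Otherwise $w_p^\star=0$. Replacing $y^\star$ by $y^\star+y/p(y)$ and $w_p^\star$ by
$1$ would then give a better feasible solution of~\eqref{eq:LPgen}.

\smallskip
If $\Pcal^\lex$ is empty, then $y_0^\star=0$ by (a), and $f_i^\star=d_i+1$ for all
$i$. In this case~\eqref{eq:front} gives $\Pcal^{f^\star}\subset\Pcal^\lex$, so both
sets are empty.

Suppose now that $\Pcal^\lex$ is nonempty. Then $y_0^\star>0$ by (b) and (c), and
$x^\star\in\Pcal^\lex$ by (a). In particular, the entries of $s_i(x^\star)$ before
position $f_i^\star$ vanish. If $j=f_i^\star\leq d_i$, some $x\in\Pcal^\lex$ has
$s_i^j(x)\neq0$, so (b) and (c) give
$s_i^j(x^\star)=p_i^j(y^\star)/y_0^\star>0$. This identifies $f^\star$.

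It follows that $(1-\theta)x+\theta x^\star\in\Pcal^\lex$ for all
$x\in\Pcal^{f^\star}$ and $0<\theta\leq1$. Letting $\theta\to0$ shows that the
closed set $\Pcal^{f^\star}$, which contains $\Pcal^\lex$, is its closure. Every
point of $\relint\Pcal^{f^\star}$ is such a combination, because the segment from
$x^\star$ to that point can be prolonged within $\Pcal^{f^\star}$. \qed
\end{proof}

\end{document}
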